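\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yr}{\mathbf{y}_{rep}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{\bf How Well Can a Factorized Posterior Predict Replicate Data? A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-field Variational Bayes (VB) replaces the posterior by a product measure. Li, Mallick, Zeng and Zhang (2025) derived the Kullback--Leibler risk of the resulting predictive distribution for a replicate data set. This study asks how far that risk can be lowered by any other product measure, with factors of arbitrary shape. For regular i.i.d.\ models with $P$ parameters, we identify the local asymptotic minimax risk and express it as a gain over plug-in prediction. Under correct specification, the exact posterior gains $P(1-\ln 2)$. We prove that the worst-case gain of the best product measure is exactly $1-\ln 2$, for every $P$. More generally, suppose that the score variance is $c>1/2$ times the negative Hessian. For $P\ge2$, the worst-case gain equals that of a single parameter if and only if $c\le1$. If the condition number is at most $\kappa$ and $P\to\infty$, the worst-case fraction of the unrestricted gain that product measures retain is of exact order $\kappa^{-1/(2c)}$. In one example, lattice factors retain all but $O(\ln P)$ of the gain, while normal factors retain only about one parameter's share. Such examples are exceptional. For bounded spectra and a randomly rotated parameterization, the best product measure beats a rescaled normal VB approximation by only $O(P^{3/4})$ on average.
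\end{abstract}

\section{Introduction}

A basic reason for integrating over a posterior distribution, rather than plugging in an estimate, is that integration gives better predictions \citep{aitchison}. In location models, the predictive distribution under the uniform prior is minimax for Kullback--Leibler (KL) loss \citep{liang}. With massive data, the posterior is often replaced by a mean-field Variational Bayes (VB) approximation, under which the parameters are independent. It is therefore important to know how much of the advantage over plug-in prediction survives factorization.

The answer depends on what is predicted. For one future observation from a misspecified model, \citet{wang} showed that the effect of the VB approximation is asymptotically negligible. Information criteria, however, are built on the prediction of a replicate data set as large as the observed one. In that setting, \citet{li} derived the risks of the VB plug-in and VB posterior predictive distributions, and estimated them by two criteria, $\mathrm{VDIC}_M$ and VPIC. They proposed to minimize risk over both the candidate models and these two predictive distributions. Both distributions mix the likelihood over a product measure, but there are infinitely many other product measures that one could use.

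Two lines of recent work are closest to this question. The first studies what factorization loses. \citet{margossian} proved that a factorized approximation of a correlated target can match at most one of its marginal variances, its marginal precisions and its generalized variance. Their result allows arbitrary factors but does not concern predictive risk. \citet{odgers} showed that normal mean-field approximations can overestimate predictive variance in linear regression, and that changing the temperature can correct this. The second line tunes or modifies the approximation. \citet{lai} choose it to optimize a predictive score, \citet{ray} study data-driven temperatures, and \citet{battaglia} use mean-field predictive distributions for resampling. To our knowledge, no lower bound is available for the replicate-data risk that covers all product measures and reflects the cost of factorization.

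This paper supplies such bounds. First, we show that the local asymptotic minimax risk over all factorized rules is determined by the Hessian and the score variance. Second, we find its exact worst case under correct specification. There are linear regressions in which no factorized rule gains appreciably more than a rule that integrates over \emph{one} parameter and plugs in the rest. Third, we show that the problem cannot be reduced to normal factors, since lattice factors can be far better than all of them. Fourth, we prove that, for bounded spectra and a randomly rotated parameterization, rescaling the VB covariance by one scalar is optimal up to an expected error $O(P^{3/4})$. Finally, when the score variance is proportional to the Hessian, we obtain the sharp exponent with which the worst-case gain decays in the condition number. Throughout, the sample size tends to infinity first, and all statements about $P$ concern the limiting risk.

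Section \ref{sec:review} reviews the two VB predictive distributions. Section \ref{sec:risk} derives the minimax risk. Section \ref{sec:limits} gives the bounds and examples, and Section \ref{sec:conclude} concludes. All proofs are in the Appendix.

\section{Variational Predictive Distributions: A Review}\label{sec:review}

\subsection{Risk and Penalty}

Let $\y=(y_1,\dots,y_n)$ be i.i.d.\ from a data generating process (DGP) $g$, and let $\yr$ be an independent copy of $\y$. The working model has log-likelihood $l(y,\theta)=\ln p(y|\theta)$, with $\theta\in\Theta\subset\R^P$. Let $\widehat\theta$ be the quasi maximum likelihood estimator and $\theta_0$ the pseudo-true value. Define
\[
H=-E_g\nabla^2l(y,\theta_0),\qquad B=\operatorname{Var}_g\nabla l(y,\theta_0),
\]
and let $D$ be the diagonal part of $H$. Our $H$ is $-\mathbf H_n$ in \citet{li}.

A \emph{rule} $d$ assigns to each $n$ and $\y$, measurably, a probability measure $d_{\y}$ on $\Theta$. It predicts with $p^d(\yr|\y)=\int p(\yr|\theta)\,d_{\y}(\mathrm d\theta)$. The rule is \emph{factorized} if every $d_{\y}$ is a product measure on $\R^P$. Its \emph{penalty} is
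\[
\Pen_n(d;g)=E_{\y}E_{\yr}\left[2\ln p(\yr|\widehat\theta(\yr))-2\ln p^d(\yr|\y)\right]\ge0 .
\]
Since
\[
E_{\y}E_{\yr}\left[-2\ln p^d(\yr|\y)\right]
=E_{\y}\left[-2\ln p(\y|\widehat\theta(\y))\right]+\Pen_n(d;g),
\]
the penalty differs from twice the KL risk by a term that does not depend on the rule.

\subsection{Gain over the Plug-in Predictive Distribution}

For a probability measure $q$ on $\R^P$, define its \emph{gain} by
\begin{equation}\label{eq:gain}
G(q)=2E\ln\int\exp\left(u'Z-\tfrac12u'Hu\right)q(\mathrm du),\qquad Z\sim N(0,2B).
\end{equation}
Here $q$ plays the role of the law of $\sqrt n(\theta-\widehat\theta)$ under $d_{\y}$. The point mass at zero has gain zero. A Gaussian integration gives
\begin{equation}\label{eq:normal}
G(N(b,S))=2\tr\left[BS(\Id+HS)^{-1}\right]-\ln|\Id+HS|-b'(H^{-1}+S)^{-1}b .
\end{equation}

Theorem 3.1 of \citet{li} gives the limiting penalty $2\tr(BH^{-1})$ for the VB plug-in predictive distribution. For the VB posterior predictive distribution, their Theorem 3.2 gives
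\[
\ln|\Id+HD^{-1}|+\tr(BH^{-1})-\tr\left[(H+D)^{-1}(B+DCD)\right]+\tr(DC),
\]
where $C=H^{-1}BH^{-1}$. Because $D-D(H+D)^{-1}D=H-H(H+D)^{-1}H$, this equals
\begin{equation}\label{eq:vpic}
2\tr(BH^{-1})-G(N(0,D^{-1})).
\end{equation}

A useful benchmark is $B=cH$ with $c>1/2$. Correct specification implies $c=1$. Throughout, we write
\[
s=2c,\qquad f(x)=\frac{sx}{1+x}-\ln(1+x),\qquad \gamma=\max_{x\ge0}f(x)=f(s-1)=s-1-\ln s .
\]
If $x_1,\dots,x_P$ are the eigenvalues of $HS$, then \eqref{eq:normal} becomes
\begin{equation}\label{eq:spectral}
G(N(0,S))=\sum_{j=1}^Pf(x_j).
\end{equation}
For any $q$, the difference $P\gamma-G(q)$ equals $2\KL[N(0,sH),\int N(Hu,H)\,q(\mathrm du)]$. Hence the largest unrestricted gain is $P\gamma$, and it is attained by $N(0,(s-1)H^{-1})$. When $c=1$, this is the normal limit of the exact posterior, and $\gamma=1-\ln2$.

\section{Minimax Risk of Factorized Predictive Distributions}\label{sec:risk}

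We impose the following conditions, which are implied by Assumptions 1--7 of \citet{li}.

\medskip
\textbf{Assumption 1}: $\Theta$ is compact, $l(y,\cdot)$ is continuous, and $E_gl(y,\cdot)$ has a unique maximizer $\theta_0$, which is an interior point.

\textbf{Assumption 2}: $l(y,\cdot)$ is twice continuously differentiable on a ball around $\theta_0$. A function $M(y)$ bounds $|l|$ on $\Theta$, and bounds $\|\nabla l\|$ and $\|\nabla^2l\|$ on that ball. Moreover, $E_gM^r<\infty$ for some $r>2$.

\textbf{Assumption 3}: $H$ and $B$ are positive definite.
\medskip

A lower bound must exclude rules that simply guess $\theta_0$, so we perturb the DGP. A \emph{regular path} is a jointly measurable family of densities $g_h$, indexed by $h$ near $0\in\R^P$, with three properties: $g_0=g$; the family is differentiable in quadratic mean at $0$ with score $\nabla l(y,\theta_0)$; and $E_{g_h}M^r$ is bounded. One such path is $g_h\propto g/(1+\exp(-2h'\nabla l(y,\theta_0)))$; see \citet[Example 25.16]{vdv}. Define
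\[
\Gamma(H,B)=\sup\{G(q):\ q\text{ is a product probability measure on }\R^P\}.
\]

\begin{theorem}\label{thm:minimax}
Under Assumptions 1--3, for every regular path,
\[
\inf_{d\ \mathrm{factorized}}\ \sup_{R>0}\ \limsup_{n\to\infty}\ \sup_{\|h\|\le R}\Pen_n(d;g_{h/\sqrt n})
=2\tr(BH^{-1})-\Gamma(H,B).
\]
The same holds with $\liminf$ in place of $\limsup$. The rules may depend on the path, but not on $h$.
\end{theorem}

\begin{remark}
The lower bound covers every plug-in rule and every mean-field posterior, whatever prior, divergence, temperature or predictive objective produced it. By \eqref{eq:vpic}, the largest possible improvement on the risk estimated by VPIC is $\Gamma(H,B)-G(N(0,D^{-1}))$.
\end{remark}

\begin{remark}\label{rem:regression}
Every pair $(H,cH)$ arises in a linear regression. Let $y=x'\theta_0+e$, with $x\sim N(0,H)$ independent of $e\sim N(0,c)$. Let the working model have standard normal errors, and let $\Theta$ be a cube around $\theta_0$. Assumptions 1--3 hold with $B=cH$. Replacing $\theta_0$ by $\theta_0+ch$ gives a regular path, which stays inside the working model when $c=1$.
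\end{remark}

\section{Limits of Factorized Prediction}\label{sec:limits}

The set of product measures is not convex, and the supremum defining $\Gamma$ need not be approached by normal distributions. This section bounds $\Gamma$ without restricting the factors.

\subsection{The Exact Worst Case}

Let $B=cH$. Taking $N(0,(s-1)/H_{11})$ for the first factor and point masses at zero for the others gives, by \eqref{eq:spectral},
\begin{equation}\label{eq:trivial}
\gamma\le\Gamma(H,cH)\le P\gamma .
\end{equation}
The next theorem determines when the left inequality is best possible. For $a\in\R^P$ with $a_P\neq0$, let
\[
H_a=\operatorname{diag}(1,\dots,1,0)+aa' .
\]

\begin{theorem}\label{thm:worst}
Let $P\ge2$.
\begin{enumerate}
\item[(i)] If $1/2<c\le1$, $L\ge2$ and $a=(L,L^2,\dots,L^P)'$, then
\[
\Gamma(H_a,cH_a)\le\gamma+19P^{3/2}/L .
\]
Consequently, $\inf_{H\succ0}\Gamma(H,cH)=\gamma$.
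\item[(ii)] If $c>1$, then $\inf_{H\succ0}\Gamma(H,cH)>\gamma$.
\end{enumerate}
\end{theorem}

Combining part (i) with Theorem \ref{thm:minimax}, Remark \ref{rem:regression} and \eqref{eq:trivial} gives the following.

\begin{corollary}
Over correctly specified $P$-parameter models that satisfy Assumptions 1--3 and $B=H$, the supremum of the minimax penalty of factorized rules is
\[
2P-(1-\ln2).
\]
\end{corollary}

\begin{remark}
The plug-in penalty is $2P$, as in AIC. For diagonal $H$, \citet{li} obtain the smaller penalty $(1+\ln2)P$. The corollary shows that, without a restriction on $H$, no factorized rule can guarantee more than a fraction $1/P$ of this improvement.
\end{remark}

\subsection{An Example in Which Normal Factors Fail}

We now change only the vector $a$.

\begin{theorem}\label{thm:lattice}
Let $P\ge2$, $c>1/2$, $L>0$ and $a=(L,\dots,L)'$, and take $H=H_a$ and $B=cH_a$.
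\begin{enumerate}
\item[(i)] Every product of normal distributions has gain at most $\gamma+sPe^{s+P\gamma}/L^2$.
\item[(ii)] Some product measure has gain at least $P\gamma-\ln(sP^2)-3$. Its first $P-1$ factors are supported on the lattice $2P^{-1/2}\mathbb Z$.
\end{enumerate}
\end{theorem}

\begin{remark}
For large $L$, the replicate data determine $\sum_iu_i$ almost exactly. Independent normal factors can respect this only by collapsing. Independent lattice factors can remain spread out, because their sum is exactly zero with probability of order $1/P$. The same device is known as interference alignment in information theory \citep{bresler}, where performance is also sensitive to the arithmetic of the coefficients \citep{etkin}.
\end{remark}

\begin{remark}
Let $c=1$ and $L\to\infty$. In both Theorem \ref{thm:worst}(i) and Theorem \ref{thm:lattice}, $D^{-1/2}HD^{-1/2}$ tends to the matrix of ones. The VB penalty \eqref{eq:vpic} therefore has the same limit in the two examples, although the best factorized gains are $\gamma+o(1)$ and $P\gamma-O(\ln P)$. The limiting VB gain is $2P/(1+P)-\ln(1+P)$, which is negative for $P\ge4$. \citet{odgers} observed a related failure for single predictions in a low-rank regression.
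\end{remark}

\subsection{Rescaled VB under a Random Rotation}

Theorem \ref{thm:lattice} raises the question of whether unusual factors are helpful in a typical model. Define
\[
\Gamma^{T}(H,B)=\sup_{t\ge0}G(N(0,tD^{-1})),\qquad
\Phi(H,B)=\sup_{\sigma\ge0}G(N(0,\sigma\Id)).
\]
The first is the gain of the normal VB approximation at the best temperature $t$. The second is unchanged when $H$ and $B$ are rotated together. Both are at most $\Gamma(H,B)$.

\begin{theorem}\label{thm:generic}
Suppose that $\Id\preceq H\preceq K\Id$ and $0\prec B\preceq K\Id$. Let $O$ be a Haar distributed orthogonal matrix, and put $H_O=O'HO$ and $B_O=O'BO$. Then
\begin{align}
0\le E_O\Gamma(H_O,B_O)-\Phi(H,B)&\le56K^2P^{3/4},\label{eq:iso}\\
0\le E_O\left[\Gamma(H_O,B_O)-\Gamma^{T}(H_O,B_O)\right]&\le60K^2P^{3/4}.\label{eq:temp}
\end{align}
\end{theorem}

\begin{remark}
The product measure is chosen after $O$ is known, and $B$ need not commute with $H$. For fixed $K$, large $P$ and most rotations, the best factorized penalty is therefore obtained, up to $o(P)$, by replacing $D$ with $D/t$ in the formula of \citet{li} and minimizing over $t$. The rotation cannot be omitted. Block diagonal repetition of one sufficiently large example from Theorem \ref{thm:lattice} keeps the spectrum fixed and makes $\Gamma-\Gamma^T$ proportional to the dimension.
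\end{remark}

\begin{remark}
When $B=cH$, the trace and determinant in $\Phi$ correspond to the rate--distortion curve that \citet{harbuzova} achieve with isotropic Gaussian codebooks. They point out that describing an eigenbasis takes order $P^2$ parameters. Our converse rests on the same idea: a product measure carries too little information to adapt to a random eigenbasis.
\end{remark}

\subsection{Dependence on the Condition Number}

The matrices in Theorem \ref{thm:worst}(i) are extremely ill-conditioned. Let $\Gamma_P(\kappa)$ be the infimum of $\Gamma(H,cH)$ over positive definite $P\times P$ matrices with condition number at most $\kappa$.

\begin{theorem}\label{thm:kappa}
For all $c>1/2$, $\kappa\ge1$ and $P\ge1$,
\[
\frac{\gamma\ln s}{s-1}\,\kappa^{-1/s}\ \le\ \frac{\Gamma_P(\kappa)}{P}\ \le\ s\,\kappa^{-1/s}+60s^2\kappa^2P^{-1/4}.
\]
\end{theorem}

\begin{remark}
As $P\to\infty$, the worst-case fraction of $P\gamma$ that product measures retain is thus $\kappa^{-1/(2c)}$, up to factors that depend only on $c$. Under correct specification the order is $\kappa^{-1/2}$. Choosing $\kappa=P^{s/(8s+4)}$ also gives $\inf_H\Gamma(H,cH)\le61s^2P^{1-1/(8s+4)}$. Hence the worst-case fraction tends to zero even when $c>1$.
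\end{remark}

\section{Conclusion}\label{sec:conclude}

We have studied how far the VB predictive risks of \citet{li} can be improved within the class of factorized rules. Under correct specification, the improvement over plug-in prediction that can be guaranteed is exactly that of one parameter. Lattice factors can be much better than normal ones in special models. For bounded spectra and a random rotation, however, one temperature achieves the best factorized risk up to $o(P)$. Two questions remain open: whether the worst-case gain is bounded in $P$ when $c>1$, and what the best error rate in Theorem \ref{thm:generic} is.

\begin{thebibliography}{99}

\bibitem[Aitchison(1975)]{aitchison}
Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika}, 62:547--554.

\bibitem[Battaglia et~al.(2026)]{battaglia}
Battaglia, L., Cortinovis, S., Holmes, C., Frazier, D.~T., and Jewson, J. (2026). Variational predictive resampling. arXiv:2605.11168.

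\bibitem[Boucheron et~al.(2009)]{boucheron}
Boucheron, S., Garivier, A., and Gassiat, E. (2009). Coding on countably infinite alphabets. \emph{IEEE Transactions on Information Theory}, 55:358--373.

\bibitem[Bresler et~al.(2010)]{bresler}
Bresler, G., Parekh, A., and Tse, D.~N.~C. (2010). The approximate capacity of the many-to-one and one-to-many Gaussian interference channels. \emph{IEEE Transactions on Information Theory}, 56:4566--4592.

\bibitem[Cover and Thomas(2006)]{cover}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}. Wiley, 2nd edition.

\bibitem[Etkin and Ordentlich(2009)]{etkin}
Etkin, R.~H. and Ordentlich, E. (2009). The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients. \emph{IEEE Transactions on Information Theory}, 55:4932--4946.

\bibitem[Guionnet and Ma\"{\i}da(2005)]{guionnet}
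Guionnet, A. and Ma\"{\i}da, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{Journal of Functional Analysis}, 222:435--490.

\bibitem[Harbuzova et~al.(2026)]{harbuzova}
Harbuzova, A., Ordentlich, O., and Polyanskiy, Y. (2026). Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

\bibitem[Lai et~al.(2024)]{lai}
Lai, J., Linero, A., and Yao, Y. (2024). Predictive variational inference: Learn the predictively optimal posterior distribution. arXiv:2410.14843.

\bibitem[Li et~al.(2025)]{li}
Li, Y., Mallick, S.~K., Zeng, T., and Zhang, J. (2025). Comparing misspecified models with big data: A variational Bayesian perspective. arXiv:2507.00763.

\bibitem[Liang and Barron(2004)]{liang}
Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. \emph{IEEE Transactions on Information Theory}, 50:2708--2726.

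\bibitem[Margossian et~al.(2025)]{margossian}
Margossian, C.~C., Pillaud-Vivien, L., and Saul, L.~K. (2025). Variational inference for uncertainty quantification: An analysis of trade-offs. \emph{Journal of Machine Learning Research}, 26. arXiv:2403.13748.

\bibitem[Ray et~al.(2026)]{ray}
Ray, R., Avella Medina, M., and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Blei(2019)]{wang}
Wang, Y. and Blei, D.~M. (2019). Variational Bayes under model misspecification. \emph{Advances in Neural Information Processing Systems}, 32.

\end{thebibliography}

\appendix

\section{Proofs of the Theorems and Supporting Lemmas}

\subsection{Notation}

\begin{tabular}{ll}
$I(U;Z)$ & mutual information\\
$\TC(U)$ & total correlation, $\KL[\law(U),\bigotimes_i\law(U_i)]$\\
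$\|X\|_2$ & $(EX^2)^{1/2}$, for a random variable $X$\\
$\|A\|$, $\|A\|_F$ & operator norm and Frobenius norm\\
$\xi$ & a standard normal variable or vector\\
$[x]_\eta$ & $\eta\lfloor x/\eta+\omega\rfloor$, with a fresh uniform variable $\omega$ on $(0,1)$ at each use
\end{tabular}

\medskip
The rounding error $[x]_\eta-x$ has mean zero and variance at most $\eta^2/4$. We use the chain rule, the data processing inequality and the maximum entropy property of the normal distribution \citep{cover}. In particular,
\begin{equation}\label{eq:chain}
\TC(U)=\sum_{i<P}I(U_i;U_{i+1},\dots,U_P).
\end{equation}

\subsection{Lemmas}

The first lemma collects standard likelihood facts. For $u\in\sqrt n(\Theta-\theta_0)$, define
\[
\Lambda(u)=\ln\frac{p(\y|\theta_0+u/\sqrt n)}{p(\y|\theta_0)},\qquad
\Delta=\frac1{\sqrt n}\sum_{t=1}^n\nabla l(y_t,\theta_0).
\]
Let $\widehat u=\sqrt n(\widehat\theta-\theta_0)$, $\Lambda^*=\Lambda(\widehat u)$ and
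\[
k(u,z)=\exp\left(-\tfrac12(Hu-z)'H^{-1}(Hu-z)\right).
\]

\begin{lemma}\label{lem:lan}
Let Assumptions 1--3 hold, let $h_n\to h$, and sample from $g_{h_n/\sqrt n}$ on a regular path. Then $\Delta\overset{d}{\to}N(Bh,B)$, $\widehat u=H^{-1}\Delta+o_p(1)$, and
\begin{equation}\label{eq:uniform}
\sup_{u\in\sqrt n(\Theta-\theta_0)}\left|e^{\Lambda(u)-\Lambda^*}-k(u,\Delta)\right|=o_p(1).
\end{equation}
Moreover, $\|\Delta\|^2$, $\|\widehat u\|^2$ and $\Lambda^*$ are uniformly integrable.
\end{lemma}

\begin{proof}
Under $g$, the log-likelihood ratio of the path is $h'\Delta-h'Bh/2+o_p(1)$ \citep[Theorem 7.2]{vdv}. This gives contiguity and, by Le Cam's third lemma, the limit law of $\Delta$.

Let $\lambda$ be the smallest eigenvalue of $H$. By dominated convergence, choose $\delta>0$ such that
\[
E_g\sup_{\|\theta-\theta_0\|\le\delta}\|\nabla^2l(y,\theta)-\nabla^2l(y,\theta_0)\|\le\lambda/4 .
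\]
Cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$ by finitely many balls, on each of which $E_g\sup[l(y,\theta)-l(y,\theta_0)]<0$. Consider all these suprema together with the entries of $\nabla^2l(y,\theta_0)$. They form a finite family of functions bounded by $2M$. Their expectations under $g_{h_n/\sqrt n}$ converge to those under $g$, by convergence in total variation and the moment bound on $M$.

Let $\mathcal E$ be the event that their sample means all lie within a small fixed distance of their $g$-expectations. The Marcinkiewicz--Zygmund inequality gives $\Pr(\mathcal E^c)=O(n^{-r/2})=o(1/n)$. If the distance is small enough, then on $\mathcal E$, for a constant $\beta>0$,
\begin{equation}\label{eq:tail}
\Lambda(u)\le
\begin{cases}
\|\Delta\|\|u\|-\lambda\|u\|^2/4,&\|u\|\le\delta\sqrt n,\\
-\beta n,&\|u\|>\delta\sqrt n .
\end{cases}
\end{equation}
Taylor's theorem, the uniform law of large numbers and contiguity give $\Lambda(u)=u'\Delta-u'Hu/2+o_p(1)$, uniformly on bounded sets. Since $\Lambda^*\ge0$, \eqref{eq:tail} controls the remaining $u$. This proves the expansion of $\widehat u$ and \eqref{eq:uniform}.

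Differentiability in quadratic mean and the Cauchy--Schwarz inequality show that $E\Delta$ is bounded. Hence $E\|\Delta\|^r$ is bounded. On $\mathcal E$, \eqref{eq:tail} gives $\|\widehat u\|\le4\|\Delta\|/\lambda$ and $\Lambda^*\le\|\Delta\|^2/\lambda$. Off $\mathcal E$, we have $\|\widehat u\|^2=O(n)$ and $\Lambda^*\le2\sum_tM(y_t)$. Finally,
\[
E\Big[1_{\mathcal E^c}\sum_tM(y_t)\Big]\le n\Pr(\mathcal E^c)\,EM+\left(n\Pr(\mathcal E^c)\,EM^2\right)^{1/2}\to0 .
\]
Uniform integrability follows.
\end{proof}

The next lemma uses the Gibbs variational principle. For a probability measure $\mu$ and integrable $\psi(U,Z)$,
\begin{equation}\label{eq:gibbs}
E\psi(U,Z)-I(U;Z)-\KL[\law(U),\mu]\le E\ln\int e^{\psi(u,Z)}\mu(\mathrm du).
\end{equation}
Equality holds when the law of $U$ given $Z$ is proportional to $e^{\psi(u,Z)}\mu(\mathrm du)$.

\begin{lemma}\label{lem:var}
For a square integrable $U$, jointly distributed with $Z\sim N(0,2B)$, let
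\[
J(U)=E(2U'Z-U'HU)-2I(U;Z)-2\TC(U).
\]
Then $G(\bigotimes_i\law(U_i))\ge J(U)$ and $\Gamma(H,B)=\sup_UJ(U)$. The supremum may be restricted to $U$ with $J(U)\ge0$, and these satisfy $E(U'HU)\le8\tr(BH^{-1})$.
\end{lemma}

\begin{proof}
Take $\psi(u,z)=u'z-u'Hu/2$. For a product measure $q$,
\[
\KL[\law(U),q]=\TC(U)+\sum_i\KL[\law(U_i),q_i].
\]
Thus \eqref{eq:gibbs} gives the first claim.

Conversely, fix a product measure $q$. The gain $G(q)$ is finite: bound it above using $2\psi(u,z)\le z'H^{-1}z$, and below by restricting the integral to a compact set. Draw $U$ from the Gibbs conditional law. Then $E\psi(U,Z)\ge G(q)/2>-\infty$, so $U$ is square integrable. Equality in \eqref{eq:gibbs} gives $G(q)\le J(U)$.

Finally, $J(0)=0$. If $J(U)\ge0$, then
\[
E(U'HU)\le2E(U'Z)\le2\left[E(U'HU)\cdot2\tr(BH^{-1})\right]^{1/2},
\]
which is the stated bound.
\end{proof}

\begin{lemma}\label{lem:scalar}
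Let $\xi\sim N(0,1)$, let $W$ and $V$ be square integrable, and let $s>1$. Put $j(W,\xi)=E(2\sqrt sW\xi-W^2)-2I(W;\xi)$.
\begin{enumerate}
\item[(i)] $j(W,\xi)\le\gamma$. Equality holds for $W^*=(s-1)s^{-1/2}\xi+(1-1/s)^{1/2}\xi_0$, where $\xi_0$ is an independent standard normal variable. Also, $\operatorname{Var}W^*=s-1$.
\item[(ii)] If $s\le2$, then $j(W,\xi)\le2I(W;V)+4\sqrt2\,\|W-V\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For square integrable $X$, let $\rho_X=\|E(\xi|X)\|_2\le1$. The Cauchy--Schwarz inequality and the maximum entropy property give
\begin{equation}\label{eq:rho}
E(X\xi)\le\rho_X\|X\|_2,\qquad 2I(X;\xi)\ge-\ln(1-\rho_X^2)\ge\rho_X^2 .
\end{equation}
Hence $j(W,\xi)\le s\rho_W^2+\ln(1-\rho_W^2)\le\gamma$. For $W^*$, the expectation in $j$ equals $s-1$, and $2I(W^*;\xi)=\ln s$. This proves (i).

Part (ii) involves only the laws of $(W,\xi)$ and $(W,V)$. We may therefore take $V$ and $\xi$ conditionally independent given $W$. Then $I(V;\xi)\le\min\{I(W;\xi),I(W;V)\}$. With $\delta=\|W-V\|_2$,
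\[
E(W\xi)\le\rho_V\|V\|_2+\delta\le\rho_V\|W\|_2+2\delta .
\]
Using $s\le2$ and \eqref{eq:rho}, we obtain
\begin{align*}
E(2\sqrt sW\xi-W^2)&\le s\rho_V^2+4\sqrt s\,\delta
\le4I(V;\xi)+4\sqrt2\,\delta\\
&\le2I(W;\xi)+2I(W;V)+4\sqrt2\,\delta ,
\end{align*}
which is (ii).
\end{proof}

The following lemma uses the type-counting method of universal coding. See \citet{boucheron} for the theory on infinite alphabets.

\begin{lemma}\label{lem:code}
For every integer $m\ge1$, there is a probability measure $\nu$ on $\mathbb Z^m$ such that, for every probability measure $p$ on $\mathbb Z$,
\[
\KL[p^{\otimes m},\nu]\le\sum_jj^2p(j)+5\sqrt m .
\]
\end{lemma}

\begin{proof}
The type of a sequence in $\mathbb Z^m$ is its vector of counts $(n_j)$. It is determined by the counts with $j\ne0$. Let $\nu$ give each type the mass $A^{-1}\exp(-\sum_jn_jj^2/m)$, spread uniformly over the sequences of that type. The normalizing constant satisfies
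\[
\ln A\le-\sum_{j\ne0}\ln(1-e^{-j^2/m})\le-2\int_0^\infty\ln(1-e^{-x^2/m})\,\mathrm dx
=\zeta(3/2)\sqrt{\pi m}\le5\sqrt m .
\]
The measure $p^{\otimes m}$ is also uniform within each type, and gives the type mass at most one. Hence $\ln(p^{\otimes m}/\nu)\le\sum_jn_jj^2/m+\ln A$. Now take expectations.
\end{proof}

The last lemma bounds a low-rank spherical integral. Such integrals were studied asymptotically by \citet{guionnet}. We need a bound that is uniform in the argument.

\begin{lemma}\label{lem:sphere}
Let $H$, $B$ and $O$ be as in Theorem \ref{thm:generic}, and let $1\le m\le P/2-1$. Let $\mathbf Z$ be a $P\times m$ matrix with independent $N(0,2B)$ columns, and put $\Psi(X)=\tr(\mathbf Z'X)-\frac12\tr(X'HX)$. Then
\[
\frac2mE_{\mathbf Z}\ln\sup_{\mathbf u\in\R^{P\times m}}E_Oe^{\Psi(O\mathbf u)}\le\Phi(H,B)+14K^2\sqrt{mP}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with a Gaussian matrix.} Let $Y$ be a $P\times m$ matrix of independent standard normal variables. Write $Y=VT$, with $T=(Y'Y)^{1/2}$. The frame $V$ is uniformly distributed and independent of $T$. By invariance, $ET=\tau\Id$ for a scalar $\tau>0$. The Wishart moments are $ET^2=P\Id$ and $E(T^2-P\Id)^2=P(m+1)\Id$. Therefore
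\[
(P-\tau^2)\Id=E(T-\tau\Id)^2\preceq E(T-\sqrt P\,\Id)^2\preceq P^{-1}E(T^2-P\Id)^2=(m+1)\Id .
\]
In particular, $\tau^2\ge P/2$.

Fix $\mathbf u$, and put $F=(\mathbf u'\mathbf u)^{1/2}/\tau$ and $X=\tau VF$. Then $X$ has the law of $O\mathbf u$, and $E(YF|V)=X$. Let $\varepsilon=2K(m+1)/P\le K$. Since $\Id\preceq H\preceq K\Id$,
\[
E\left[\tr((YF)'H(YF))\mid V\right]\le\tr(X'HX)+K(m+1)\tau^{-2}\|X\|_F^2\le(1+\varepsilon)\tr(X'HX).
\]
With $\widetilde H=H/(1+\varepsilon)$, Jensen's inequality conditional on $V$ gives
\begin{equation}\label{eq:compare}
E_Oe^{\Psi(O\mathbf u)}\le E_Y\exp\left(\tr(\mathbf Z'YF)-\tfrac12\tr((YF)'\widetilde H(YF))\right).
\end{equation}

\emph{Step 2: a bound free of $\mathbf u$.} Write $F^2=\sum_{i=1}^m\sigma_iv_iv_i'$, with orthonormal $v_i$. The vectors $YFv_i$ are independent, with laws $N(0,\sigma_i\Id)$. Twice the logarithm of the right side of \eqref{eq:compare} is thus
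\begin{equation}\label{eq:sum}
\sum_{i=1}^m\left[(\mathbf Zv_i)'\sigma_i(\Id+\sigma_i\widetilde H)^{-1}(\mathbf Zv_i)-\ln|\Id+\sigma_i\widetilde H|\right].
\end{equation}
Let $N_t=(\Id+t\widetilde H)^{-2}$, so that $\sigma(\Id+\sigma\widetilde H)^{-1}=\int_0^\sigma N_t\,\mathrm dt$. Let $\Omega_t=\mathbf Z'N_t\mathbf Z-2\tr(BN_t)\Id$. By \eqref{eq:normal}, the sum \eqref{eq:sum} is at most
\[
m\Phi(\widetilde H,B)+\int_0^\infty\sum_i|v_i'\Omega_tv_i|\,\mathrm dt
\le m\Phi(\widetilde H,B)+\sqrt m\int_0^\infty\|\Omega_t\|_F\,\mathrm dt .
\]
The right side does not depend on $\mathbf u$.

\emph{Step 3: expectations.} We have
\[
E\|\Omega_t\|_F^2=(m^2+m)\tr[(2BN_t)^2]\le8m^2PK^2\|N_t\|^2,
\qquad\int_0^\infty\|N_t\|\,\mathrm dt\le1+\varepsilon\le2K .
\]
The last term of Step 2 therefore has expectation at most $6K^2m\sqrt{mP}$. Rescaling $\sigma$ in \eqref{eq:normal} gives
\[
\Phi(\widetilde H,B)=\Phi(H,(1+\varepsilon)B)\le\Phi(H,B)+2\varepsilon\tr(BH^{-1})\le\Phi(H,B)+8K^2m .
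\]
Since $m\le\sqrt{mP}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

We use the classical Bayes argument for local asymptotic minimax bounds, with a truncation that makes it uniform over product measures. A subscript $rep$ marks quantities computed from $\yr$. For $\varepsilon\ge0$, define
\[
\ell_\varepsilon(q,z)=-2\ln\frac{\varepsilon+\int k(u,z)\,q(\mathrm du)}{1+\varepsilon},\qquad
\mathcal V(\varepsilon,\rho)=\inf_{q\ \mathrm{product}}E\,\ell_\varepsilon\big(q,\sqrt{1+\rho}\,B^{1/2}\xi\big).
\]
By \eqref{eq:gain}, $E\ell_0(q,Z)=2\tr(BH^{-1})-G(q)$. So $\mathcal V(0,1)$ is the claimed minimax value. We have $0\le\ell_\varepsilon\le\ell_0$. For $\varepsilon>0$, the function $\ell_\varepsilon(q,\cdot)$ is bounded and Lipschitz, uniformly in $q$.

\emph{Lower bound.} Fix a factorized rule and $\varepsilon>0$. Let $q_{\y}$ be the law of $\sqrt n(\theta-\theta_0)$ under $d_{\y}$, and put $\bar\ell(q,h)=E\ell_\varepsilon(q,Bh+B^{1/2}\xi)$. The loss inside $\Pen_n$ is
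\[
-2\ln\int e^{\Lambda_{rep}(u)-\Lambda^*_{rep}}\,q_{\y}(\mathrm du).
\]
Use $x\le(\varepsilon+x)/(1+\varepsilon)$ on $[0,1]$, and then apply Lemma \ref{lem:lan} to $\yr$. Weak convergence is uniform over bounded Lipschitz families, so
\[
\Pen_n(d;g_{h/\sqrt n})\ge E_{g_{h/\sqrt n}}\bar\ell(q_{\y},h)-o(1).
\]
The error is bounded and tends to zero for each $h$.

Let $\pi=N(0,\tau B^{-1})$ with $\tau>0$, and fix $R_0>0$. Integrate the last inequality against $\pi$ over $\|h\|\le R$, and keep only the event $\|\Delta\|\le R_0$. Under $g$, the likelihood ratio of the path is $e^{h'\Delta-h'Bh/2}+o_p(1)$. On the retained event, this exponential is bounded uniformly in $h$. Bounded convergence, followed by $R\to\infty$, gives
\begin{multline*}
\sup_R\liminf_n\sup_{\|h\|\le R}\Pen_n(d;g_{h/\sqrt n})\\
\ge\liminf_nE_g\left[1_{\{\|\Delta\|\le R_0\}}\int\bar\ell(q_{\y},h)\,e^{h'\Delta-h'Bh/2}\,\pi(\mathrm dh)\right].
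\end{multline*}
Let $\rho=\tau/(1+\tau)$, and let $w$ be the density of $N(0,(1+\tau)B)$ with respect to $N(0,B)$. Completing the square shows that the inner integral equals
\[
w(\Delta)\,E_\xi\,\ell_\varepsilon\big(q_{\y},\rho\Delta+\sqrt{1+\rho}\,B^{1/2}\xi\big).
\]
We have $k(u,z+z_0)=k(u-H^{-1}z_0,z)$, and translates of product measures are product measures. The last display is therefore at least $w(\Delta)\mathcal V(\varepsilon,\rho)$. Let $n\to\infty$, then $R_0\to\infty$, and then $\tau\to\infty$. By the Lipschitz property, the resulting lower bound is $\mathcal V(\varepsilon,1)$.

It remains to let $\varepsilon\to0$. Choose product measures $q^\varepsilon$ within $\varepsilon$ of the infimum $\mathcal V(\varepsilon,1)$. Along a subsequence, each factor converges vaguely to a measure of mass at most one. Let $q^0$ be the product of these limits. Since $k(\cdot,z)$ vanishes at infinity, $\ell_\varepsilon(q^\varepsilon,z)\to\ell_0(q^0,z)$ for every $z$. By Fatou's lemma,
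\[
E\ell_0(q^0,Z)\le\sup_{\varepsilon>0}\mathcal V(\varepsilon,1)\le\mathcal V(0,1)<\infty .
\]
Thus $q^0\ne0$. Normalizing its factors gives a product probability measure and cannot increase $\ell_0$. Hence $\sup_{\varepsilon>0}\mathcal V(\varepsilon,1)=\mathcal V(0,1)$.

\emph{Upper bound.} Conditioning a product measure on growing cubes, and using monotone convergence, shows that compactly supported measures suffice in the definition of $\Gamma$. Fix such a $q$. Let $d_{\y}$ be the law of $\widehat\theta+u/\sqrt n$, $u\sim q$, if this law is carried by $\Theta$. Otherwise let it be the point mass at $\widehat\theta$.

Take any $h_n\to h$. The second case has probability tending to zero. By Lemma \ref{lem:lan}, the loss is $\ell_0(q,\Delta_{rep}-\Delta)+o_p(1)$, and $\Delta_{rep}-\Delta\overset d\to N(0,2B)$.

Let $\overline M$ be the mean of $M$ over $\yr$. Use Taylor's theorem for $\|v\|\le\delta\sqrt n$, and $|\Lambda_{rep}|\le2n\overline M$ elsewhere. This gives
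\[
-\Lambda_{rep}(v)\le\|\Delta_{rep}\|\|v\|+(1+2\delta^{-2})\overline M\|v\|^2 .
\]
The loss is therefore at most a constant times $\Lambda^*_{rep}+\|\Delta_{rep}\|^2+(1+\overline M)(1+\|\widehat u\|^2)$. This is uniformly integrable, by Lemma \ref{lem:lan} and the independence of $\overline M$ and $\widehat u$. Hence the penalty tends to $2\tr(BH^{-1})-G(q)$. Since the sequence $h_n\to h$ was arbitrary, the convergence is uniform on $\|h\|\le R$. Taking the supremum of $G(q)$ completes the proof.

\subsection{Proof of Theorem \ref{thm:worst}}

If $H=A'A$ and $B=cH$, we may write $Z=\sqrt sA'\xi$ and $W=AU$. Then
\begin{equation}\label{eq:white}
J(U)=\sum_{i=1}^PE(2\sqrt sW_i\xi_i-W_i^2)-2I(W;\xi)-2\TC(U).
\end{equation}

\emph{Part (i).} Choose $A$ so that $W_i=U_i$ for $i<P$ and $W_P=\sum_{j=1}^PL^jU_j$. Then $A'A=H_a$. By Lemma \ref{lem:var}, we may assume $E\|W\|^2\le8P$. Because the $\xi_i$ are independent, $I(W;\xi)\ge\sum_iI(W_i;\xi_i)$. Therefore
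\begin{equation}\label{eq:split}
J(U)\le\sum_{i=1}^Pj(W_i,\xi_i)-2\TC(U).
\end{equation}

The key observation is that each $U_i$ with $i<P$ can almost be recovered from the later coordinates. Let $V_i=-\sum_{j>i}L^{j-i}U_j$. Dividing the definition of $W_P$ by $L^i$ gives
\[
W_i-V_i=L^{-i}W_P-\sum_{j<i}L^{j-i}W_j .
\]
The coefficients on the right have absolute values $L^{-1},\dots,L^{-i}$. By the Cauchy--Schwarz inequality, $\|W_i-V_i\|_2^2\le8P/(L^2-1)$. Lemma \ref{lem:scalar}(ii) now gives, for $i<P$,
\[
j(W_i,\xi_i)\le2I(U_i;V_i)+\frac{16\sqrt P}{\sqrt{L^2-1}}
\le2I(U_i;U_{i+1},\dots,U_P)+\frac{19\sqrt P}{L}.
\]
Sum over $i<P$. By \eqref{eq:chain}, the information terms cancel $2\TC(U)$ in \eqref{eq:split}. The remaining term $j(W_P,\xi_P)$ is at most $\gamma$, by Lemma \ref{lem:scalar}(i). Hence $J(U)\le\gamma+19P^{3/2}/L$. Letting $L\to\infty$ and using \eqref{eq:trivial} identifies the infimum.

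\emph{Part (ii).} For any $H$, take $A$ upper triangular. Let $W_1=W^*$ be coupled with $\xi_1$ as in Lemma \ref{lem:scalar}(i). For $t>0$, let $W_2=\sqrt s\,t\,1_{\{\xi_2>t\}}$, and let $W_i=0$ for $i>2$. Write $p_t=\Pr(\xi_2>t)$, and let $e_t$ be the entropy of $W_2$.

For $U=A^{-1}W$, we have $U_i=0$ when $i>2$, and $U_2$ is a multiple of $W_2$. Thus $\TC(U)=I(U_1;U_2)\le e_t$. Also, $I(W;\xi)=I(W_1;\xi_1)+e_t$ and $E(2\sqrt sW_2\xi_2-W_2^2)\ge st^2p_t$. As $t\to\infty$, we have $e_t\sim p_t\ln(1/p_t)\sim p_tt^2/2$. By \eqref{eq:white},
\[
J(U)\ge\gamma+st^2p_t-4e_t=\gamma+(s-2+o(1))t^2p_t .
\]
This bound does not depend on $H$. Since $s>2$, it exceeds $\gamma$ for large $t$.

\subsection{Proof of Theorem \ref{thm:lattice}}

\emph{Part (i).} By \eqref{eq:normal}, it suffices to consider $N(0,S)$ with $S$ diagonal and nonnegative gain. Let $\sigma=\max_iS_{ii}$, and let $x_1\ge\dots\ge x_P$ be the eigenvalues of $S^{1/2}H_aS^{1/2}$. Its largest diagonal entry is at least $L^2\sigma$, so $x_1\ge L^2\sigma$. It is a rank-one perturbation of a matrix of norm at most $\sigma$, so $x_j\le\sigma$ for $j\ge2$.

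Since $\sum_jf(x_j)\ge0$, we have $\ln(1+x_1)\le s+(P-1)\gamma$. Thus $\sigma\le e^{s+P\gamma}/L^2$. Finally, $f(x_1)\le\gamma$ and $f(x_j)\le sx_j\le s\sigma$ for $j\ge2$. Now apply \eqref{eq:spectral}.

\emph{Part (ii).} Use \eqref{eq:white} with $W_i=U_i$ for $i<P$ and $W_P=L\sum_jU_j$. Let $(W_i^*,\xi_i)$, $i=1,\dots,P$, be independent copies of the pair in Lemma \ref{lem:scalar}(i). With $\eta=2P^{-1/2}$, define
\[
U_i=[W_i^*]_\eta\quad(i<P),\qquad X=\sum_{i<P}U_i,\qquad U_P=W_P^*/L-X .
\]
Then $W_P=W_P^*$. Rounding lowers the sum of expectations in \eqref{eq:white} by at most $P\eta^2/4=1$. By data processing, it does not increase the mutual information with $\xi$. Hence $J(U)\ge P\gamma-1-2\TC(U)$.

The variables $U_1,\dots,U_{P-1}$ are independent, and $U_P$ depends on them only through $X$. So $\TC(U)=I(U_P;X)$, which is at most the entropy of the integer $X/\eta$. Adding an independent uniform variable on $(0,1)$ and using the maximum entropy property gives
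\[
2\TC(U)\le\ln\left[2\pi e\left(\eta^{-2}\operatorname{Var}X+1/12\right)\right].
\]
Since $\operatorname{Var}X\le(P-1)(s-1+\eta^2/4)$, the inner bracket is at most $sP^2/4$. As $\ln(\pi e/2)<2$, we obtain $J(U)\ge P\gamma-\ln(sP^2)-3$. By Lemma \ref{lem:var}, the product of the marginal laws of $U$ has at least this gain.

\subsection{Proof of Theorem \ref{thm:generic}}

The left inequalities hold by definition. If $P<8$, the right inequalities follow from $\Gamma\le2\tr(BH^{-1})\le2KP$. So let $P\ge8$, $m=\lfloor\sqrt P\rfloor$ and $\eta=m^{-1/4}$. Then $\sqrt P/2\le m\le P/2-1$.

Let $\mu$ be the law of a $P\times m$ matrix with independent rows, each equal to $\eta$ times a draw from the measure $\nu$ of Lemma \ref{lem:code}. Note that $\mu$ does not depend on $O$.

Fix $O$. Write the normal vector for $(H_O,B_O)$ as $O'Z$, with $Z\sim N(0,2B)$. The functional of Lemma \ref{lem:var} becomes
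\[
J_O(U)=E\left[2(OU)'Z-(OU)'H(OU)\right]-2I(U;Z)-2\TC(U).
\]
Take $U$ with $J_O(U)\ge0$, so that $E\|U\|^2\le8KP$. Let $\overline U_i=[U_i]_\eta$. Independent rounding of the coordinates increases neither $I(U;Z)$ nor $\TC(U)$. Therefore
\[
J_O(\overline U)\ge J_O(U)-KP\eta^2/4,\qquad E\|\overline U\|^2\le9KP .
\]

Let the columns of $(\mathbf U,\mathbf Z)$ be $m$ independent copies of $(\overline U,Z)$. Then $I(\mathbf U;\mathbf Z)=mI(\overline U;Z)$. The $i$th row of $\mathbf U/\eta$ has law $p_i^{\otimes m}$, where $p_i=\law(\overline U_i/\eta)$. By Lemma \ref{lem:code},
\[
\KL[\law(\mathbf U),\mu]=m\TC(\overline U)+\sum_{i=1}^P\KL[p_i^{\otimes m},\nu]
\le m\TC(\overline U)+14KP\sqrt m .
\]
Apply \eqref{eq:gibbs} to $(\mathbf U,\mathbf Z)$, the measure $\mu$ and the function $\Psi(O\mathbf u)$. Multiplying by $2/m$ and taking the supremum over $U$ gives
\[
\Gamma(H_O,B_O)\le\frac2mE_{\mathbf Z}\ln\int e^{\Psi(O\mathbf u)}\mu(\mathrm d\mathbf u)+\frac{29KP}{\sqrt m}.
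\]
The left side is a supremum of continuous functions of $O$, so it is measurable. Average over $O$, and move $E_O$ inside the logarithm by Jensen's inequality. Lemma \ref{lem:sphere} then yields
\[
E_O\Gamma(H_O,B_O)\le\Phi(H,B)+14K^2\sqrt{mP}+29KP/\sqrt m\le\Phi(H,B)+56K^2P^{3/4}.
\]
This proves \eqref{eq:iso}.

For \eqref{eq:temp}, let $Q$ be diagonal and positive definite, and put $A=(Q+H_O)^{-1}$. For the pair $(H_O,B_O)$, formula \eqref{eq:normal} gives
\[
\frac{\partial G(N(0,Q^{-1}))}{\partial\ln Q_{ii}}=1-Q_{ii}A_{ii}-2Q_{ii}(AB_OA)_{ii}.
\]
This lies in $[-2K,1]$, because $AB_OA\preceq KA\preceq KQ^{-1}$.

Let $D_O$ be the diagonal part of $H_O$, and let $\bar h=\tr(H)/P$. For $\sigma>0$, compare the covariance matrices $\sigma\Id$ and $\sigma\bar hD_O^{-1}$. Since $\bar h\ge1$ and $(H_O)_{ii}\ge1$, the derivative bound gives
\[
\Gamma^T(H_O,B_O)\ge\Phi(H,B)-2K\sum_i|(H_O)_{ii}-\bar h| .
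\]
Each $(H_O)_{ii}$ is a quadratic form in a uniform unit vector. It has mean $\bar h$ and variance at most $2\tr(H^2)/(P(P+2))\le2K^2/P$. The subtracted term therefore has expectation at most $3K^2\sqrt P$. Together with \eqref{eq:iso}, this proves \eqref{eq:temp}.

\subsection{Proof of Theorem \ref{thm:kappa}}

Multiplying $H$ by a positive scalar does not change $\Gamma(H,cH)$. We may therefore assume $\Id\preceq H\preceq\kappa\Id$.

\emph{Lower bound.} Write $\Phi=\Phi(H,cH)$ and $F(\sigma)=\ln|\Id+\sigma H|$. By \eqref{eq:spectral},
\[
s\sigma F'(\sigma)-F(\sigma)=G(N(0,\sigma\Id))\le\Phi .
\]
Hence $(F(\sigma)+\Phi)\sigma^{-1/s}$ is nonincreasing. Put $\sigma_0=(s-1)/\kappa$.

The ratio $f(x)/\ln(1+x)$ is decreasing, since it equals $s(1-e^{-v})/v-1$ with $v=\ln(1+x)$. Its value at $x=s-1$ is $\gamma/\ln s$. All eigenvalues of $\sigma_0H$ are at most $s-1$, so $\Phi\ge\gamma F(\sigma_0)/\ln s$. It follows that
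\[
P\ln s\le F(s-1)\le\kappa^{1/s}(F(\sigma_0)+\Phi)
\le\kappa^{1/s}\,\frac{\ln s+\gamma}{\gamma}\,\Phi=\kappa^{1/s}\,\frac{s-1}{\gamma}\,\Phi .
\]
Since $\Gamma(H,cH)\ge\Phi$, this is the lower bound.

\emph{Upper bound.} Let $\lambda(x)=\min\{\kappa,x^{-s}\}$ on $(0,1]$, and let $H$ have eigenvalues $\lambda(j/P)$, $j=1,\dots,P$. We have $f'(y)=(s-1-y)/(1+y)^2$. Since $\lambda\ge1$, only $0<\sigma\le s-1$ needs to be considered in $\Phi(H,cH)$. For such $\sigma$, we have $f'(\sigma y)\ge0$ on $0\le y\le1$. Therefore
\begin{align*}
\int_0^1f(\sigma\lambda(x))\,\mathrm dx
&=\int_0^\kappa\sigma f'(\sigma y)\min\{1,y^{-1/s}\}\,\mathrm dy\\
&\le\sigma^{1/s}\int_0^{\sigma\kappa}f'(y)y^{-1/s}\,\mathrm dy
=s\kappa^{-1/s}\frac{\sigma\kappa}{1+\sigma\kappa}\le s\kappa^{-1/s}.
\end{align*}
Here we used that $sy^{1-1/s}/(1+y)$ is a primitive of $f'(y)y^{-1/s}$.

The function $x\mapsto f(\sigma\lambda(x))$ has total variation at most $s+\ln\kappa$. Comparing the sum \eqref{eq:spectral} with the integral gives
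\[
\Phi(H,cH)\le sP\kappa^{-1/s}+s+\ln\kappa .
\]
Apply \eqref{eq:iso} with $K=s\kappa$. Some orthogonal matrix $O$ satisfies
\[
\Gamma(H_O,cH_O)\le sP\kappa^{-1/s}+s+\ln\kappa+56s^2\kappa^2P^{3/4}
\le sP\kappa^{-1/s}+60s^2\kappa^2P^{3/4}.
\]
The matrix $H_O$ has condition number at most $\kappa$, which completes the proof.

\end{document}
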